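# Universal Weight Subspaces Exist, and Training on Noise Finds Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the universal weight subspace hypothesis of Kaushik et al. (2025) for the learned weights of smooth, Gaussian-initialized networks in the feature-learning regime, at any fixed depth and number of training steps. Given an input distribution, one subspace captures the weight update of every labeling task to accuracy $\varepsilon$. Its dimension is $\exp(\operatorname{polylog}(1/\varepsilon))$, independently of the width, the input dimension and the number of tasks. It is spanned by training runs on tiny datasets with random labels. The theorem covers perceptrons, convolutional networks and transformers, trained by gradient descent or Adam. For perceptrons under gradient descent, a subspace of dimension $d^{\operatorname{polylog}(1/\varepsilon)}$, built without any data, serves all tasks with $d$-dimensional inputs. Independently initialized wide networks share these subspaces after a task-independent permutation of neurons. The quasi-polynomial rate cannot be made polynomial: two gradient steps on a tanh network already require dimension $\exp(c\log^{3/2}(1/\varepsilon))$, and ReLU requires $\exp(c/\varepsilon)$.

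## 1 Introduction

We show that the weights a deep network learns on unrelated tasks lie near one subspace whose dimension does not grow with the network's width, and that this subspace can be computed before any task is seen. Kaushik et al. (2025) proposed that such subspaces exist, after a spectral study of more than a thousand models. They asked why the subspaces arise and whether they can be found without extensive data. They also postulated an "ideal" subspace for each architecture. We answer the two questions, and prove a form of the postulate, for training of fixed length.

Earlier theory does not establish existence. The estimation theorem of Kaushik et al. leaves the spectral tail uncontrolled. Their agreement theorem concerns one data distribution, and assumes that training selects the leading eigenspace of the layer inputs. Invariant training subspaces are known for deep linear networks (Yaras et al., 2024). Approximate ones are known for two-layer networks with small initialization, whitened inputs and a frozen output layer (Xu et al., 2026). Both depend on the initial gradient, and hence on the task. For a linearized network, the tangent features supply a shared subspace. The difficulty with feature learning is that the features themselves change with the task.

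Our analysis treats the trained weights as a function of the data distribution. We prove that this function has derivatives of every order, with bounds free of all dimensions. Training on a full distribution can therefore be extrapolated from training on very small samples. A very small sample from any task is also a reasonably likely outcome of labeling at random.

Section 2 gives the model and the construction, and Section 3 gives the main theorem. Section 4 treats arbitrary data, independent initializations and lower bounds. Section 5 discusses consequences. Proofs are in Appendices A and B, and related work and limitations are in Appendix C. Our contributions are: (1) an existence theorem with no assumption on spectra, eigengaps or the training trajectory; (2) label-free and data-free constructions of the subspace; and (3) lower bounds showing that feature learning makes a polynomial rate impossible.

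## 2 Universal Subspace Construction

A *task* is a probability distribution $\nu$ on a space $\mathcal Z$ of examples. We identify a dataset with its empirical distribution.

**Running example.** Let $z=(x,y)\in[-1,1]^d\times\{\pm1\}$. Put $x^0=x$, $n_0=d$ and $n_1=\dots=n_L=n$. The multilayer perceptron (MLP) in the maximal update parameterization (Yang and Hu, 2021) is

$$h^l=\Big(\frac{G^l}{\sqrt{n_{l-1}}}+\frac{M^l}{n_{l-1}}\Big)x^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad f=\frac1n(a+v)^\top x^L .$$

The *seed* $(G^1,\dots,G^L,a)$ has independent standard Gaussian entries. The learned parameters $M^l,b^l,v$ start at zero. Let $\zeta^l=n\nabla_{h^l}f$, and let $r=r(f,y)$ be the derivative of the loss in $f$. Each of $T$ gradient steps subtracts

$$\eta\int r\,\zeta^l(x^{l-1})^\top d\nu,\qquad \eta\int r\,\zeta^l\,d\nu,\qquad \eta\int r\,x^L\,d\nu$$

from $M^l$, $b^l$ and $v$, respectively. The *update* $\Delta(\nu)$ is the final list of learned parameters.

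We measure an array by the root mean square $\|\cdot\|_{\rm rms}$ of its entries, and add squares over the blocks of a list. Updates have order one in this norm. For Lipschitz $\phi$ and weights of bounded normalized operator norm, changing $\Delta$ by $\varepsilon$ changes every prediction by $O(\varepsilon)$.

**Analysis methodology.** To treat many architectures together, we use a variant of tensor programs (Yang and Littwin, 2023) with an added rule for averaging over the task.

**Definition 2.1 (Regular function).** A smooth $\psi:\mathbb R^s\to\mathbb R$ is *regular* if, for some $C$, each partial derivative of each order $q\ge0$ is bounded at $u$ by $(q+2)^{C(q+1)}(1+|u|)^C$.

By Cauchy's estimates, this class includes polynomials, tanh, sigmoid, softplus, GELU, SiLU and softmax. It includes the Adam update as a function of past gradients, with a positive constant inside the square root. It also includes the normalization factor $(u+\epsilon_0)^{-1/2}$, $u\ge0$, after a Gevrey cutoff on the negative axis.

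**Definition 2.2 (Training program).** The seed consists of finitely many independent standard Gaussian matrices: *hidden* matrices of size $n\times n$ and *input* matrices of size $n\times d$. A *training program* is a finite list of variables of shape $n$, $n\times n$ or $n\times d$. Each variable depends on the seed, the task, and finitely many arguments in $\mathcal Z$, which may be renamed at each use. Each is formed by one of the following rules.

- **(P1) Inputs.** Take $G\xi/\sqrt d$, where $G$ is an input matrix and $|\xi|\le\sqrt d$. Alternatively, take a deterministic vector or $n\times d$ matrix with identical rows and entries in $[-1,1]$. Both $\xi$ and these entries may depend measurably on the arguments.
- **(P2) Hidden weights.** Form $GF/\sqrt n$ or $G^\top F/\sqrt n$ from a hidden matrix $G$ and an earlier vector $F$.
- **(P3) Nonlinearities.** Apply a regular function entrywise to earlier variables of the same shape.
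- **(P4) Reshaping.** Copy a vector $F$ to a matrix $F\mathbf 1^\top$, transpose an $n\times n$ variable, or take the row means of a matrix.
- **(P5) Data averages.** Integrate one argument of an earlier variable against $\nu$.

The update $\Delta(\nu)$ is a list of variables with no arguments left.

The MLP is a training program whenever $\phi$ and $r$ are regular, since (P3) and (P4) express outer products, normalized inner products and the maps $Mx/n$. The same operations express residual connections, normalization, LoRA, momentum and Adam, as well as convolution and attention over a fixed number of positions.

Throughout, $C$ and $c$ are positive constants that may change between lines. They depend only on the list of rules and the regular functions, and so on the depth, number of steps and learning rate. They never depend on $n$, $d$, $\mathcal Z$, the input maps or the task.

> **Algorithm 1: Shared subspace from noise probes**
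>
> **Require:** a training program, a seed, a reference distribution $\nu_0$, and integers $Q,m,k$.
>
> 1. For $i=1,\dots,k$ independently, draw $j$ uniformly from $\{1,\dots,Q\}$, then draw a dataset $S_i$ of $jm$ independent examples from $\nu_0$.
> 2. Train on each $S_i$ from the given seed.
> 3. **Return** $\operatorname{span}\{\Delta(S_1),\dots,\Delta(S_k)\}$.

## 3 Unconditional Analysis of Shared Subspaces

**Setup.** Let $\mathcal H$ be the Hilbert space of seed-dependent updates, with $\|\Delta\|^2=\mathbb E\|\Delta\|_{\rm rms}^2$. For a variable $F$, let $\|F\|_p^p$ be the expected mean of $|F_e|^p$ over its entries $e$.

**Definition 3.1 (Task class).** For a reference distribution $\nu_0$ and $A\ge1$,

$$\mathcal T_A=\Big\{\nu\ll\nu_0:\ \int(d\nu/d\nu_0)^2\,d\nu_0\le A\Big\}.$$

The main example of $\nu_0$ is an arbitrary input distribution paired with uniformly random labels from $K$ classes. Then $\mathcal T_{K/\alpha}$ contains every labeling rule on every subpopulation of mass at least $\alpha$. The tasks need no common labeling structure, and their domains may be disjoint.

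The theorem rests on three lemmas. Their bounds are uniform over tasks and arguments.

**Lemma 3.2 (Light tails).** Every variable satisfies $\|F\|_p\le p^C$ for all $p\ge2$.

**Lemma 3.3 (Smoothness in the task).** Run the program on $(1-s)\nu+s\nu'$, for $s\in[0,1]$. For all integers $p\ge2$ and $q\ge0$, every variable satisfies

$$\|\partial_s^qF\|_p\le(p+q)^{C(q+1)}.$$

The bound also holds if an input matrix $G$ is replaced by $G\cos s+\tilde G\sin s$, where $\tilde G$ is an independent copy.

**Lemma 3.4 (Extrapolation from tiny datasets).** For $Q\ge2$, put $\gamma_j=\prod_{i\le Q,\,i\ne j}j/(j-i)$. Then $\sum_{j\le Q}|\gamma_j|\le(2e)^Q$. With $m=\lceil Q^C\rceil$, every task satisfies

$$\Big\|\Delta(\nu)-\sum_{j=1}^Q\gamma_j\,\mathbb E_{S\sim\nu^{jm}}\Delta(S)\Big\|\le e^{-Q}.\tag{1}$$

Moreover, $\mathbb E_{S\sim\nu^N}\|\Delta(S)-\Delta(\nu)\|^2\le C/N$ for every $N$.

**Theorem 3.5 (Universal weight subspace).** Fix a training program, $A\ge1$ and $0<\varepsilon\le1/e$. There are parameters for Algorithm 1 with

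$$Qm\le C\log^C(1/\varepsilon),\qquad k\le(2A)^{C\log^C(1/\varepsilon)}$$

such that the following holds for every $n$, $d$ and $\nu_0$, with probability at least $1-\varepsilon$ over $S_1,\dots,S_k$. Every task $\nu\in\mathcal T_A$ has coefficients $c_i(\nu)$, independent of the seed, with $\sum_i|c_i(\nu)|\le k$ and

$$\mathbb E_{\rm seed}\Big\|\Delta(\nu)-\sum_{i=1}^kc_i(\nu)\,\Delta(S_i)\Big\|_{\rm rms}^2\le\varepsilon^2 .\tag{2}$$

This bounds the spectrum of a model collection of any size.

**Corollary 3.6 (Spectral decay).** Fix any finite list of tasks in $\mathcal T_A$, and train on each from a common seed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the second-moment operator, or of the covariance, of the updates in the rms inner product. For $k$ as in Theorem 3.5,

$$\mathbb E\sum_{i>k}\lambda_i\le\varepsilon^2 .$$

For the MLP, the same accuracy is reached by projecting each $M^l$ onto shared row and column spaces of dimension at most $kTQm$.

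The second statement has the mode-wise form used by Kaushik et al.

**Remark 3.7 (Finite data and fine-tuning).** By Lemma 3.4, training on $N$ samples adds an error $O(N^{-1/2})$. The same holds for fresh minibatches of size $N$: replace $\mathcal Z$ by $\mathcal Z^T$ and let step $t$ read component $t$. A common pretraining phase of fixed length can be included as one more component, without changing $A$.

**Why the subspace is shared.** Equation (1) says that training is determined, to accuracy $\varepsilon$, by its behavior on datasets of size $\operatorname{polylog}(1/\varepsilon)$. On such datasets, the likelihood ratio of a task against $\nu_0$ has second moment at most $A^{\operatorname{polylog}(1/\varepsilon)}$. So every task reweights the same family of noise runs, with weights of controlled size. No count of parameters enters.

## 4 Results across Data Distributions, Initializations, and Activations

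**Subspaces that need no data.** For the MLP, the reference distribution can be removed.

**Theorem 4.1 (Data-free subspace).** Consider the MLP with regular $\phi$ and $r$. For all $n$, $d$ and $0<\varepsilon\le1/e$, there are

$$k\le(2d)^{C\log^C(1/\varepsilon)}$$

synthetic datasets $S_1,\dots,S_k$, each of size at most $C\log^C(1/\varepsilon)$, such that (2) holds for **every** distribution $\nu$ on $[-1,1]^d\times\{\pm1\}$. The datasets depend only on $\varepsilon$, the architecture and the training rule. The coefficients are independent of the seed and bounded uniformly in $n$ and $\nu$.

Some dependence on $d$ is unavoidable, because tasks supported on orthogonal inputs have orthogonal first-layer updates.

**Independent initializations.** The coefficients in (2) do not depend on the seed. Aligning the finitely many runs on $S_1,\dots,S_k$ therefore aligns every task.

**Corollary 4.2 (Ideal subspace).** In the setting of Theorem 3.5 or Theorem 4.1, let $n\ge n_\star$. There are a deterministic subspace $U^\star$ of dimension at most $k$, and a permutation $\Pi$ of the neurons depending on the seed but not on the task, such that every task in the class satisfies

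$$\mathbb E\operatorname{dist}_{\rm rms}\big(\Pi\Delta(\nu),U^\star\big)^2\le4\varepsilon^2 .$$

Here $n_\star$ depends only on the program, $\varepsilon$, and $A$ or $d$, respectively.

A standard symmetry argument shows that the permutation is needed.

**Proposition 4.3.** Let $M_c$ be a block of $\Delta(\nu)$ with its mean row subtracted from every row. Every deterministic orthogonal projector $P$ of rank $k$ on $\mathbb R^n$ satisfies

$$\mathbb E\|PM_c\|_{\rm rms}^2\le\frac{k}{n-1}\,\mathbb E\|M_c\|_{\rm rms}^2.$$

The initialization must also be subtracted, since a rank-$k$ approximation retains only an $O(k/n)$ fraction of the energy of an $n\times n$ Gaussian matrix.

**Limits on the dimension.** For a linearized model, the gradient descent update is the image of the accumulated residual under a fixed Hilbert–Schmidt operator. With bounded residuals, $O(\varepsilon^{-2})$ directions then suffice. Feature learning rules out every such power law.

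**Theorem 4.4 (Lower bounds).** Consider the MLP with $L=1$, $T=2$, $\eta=1$ and $r=f-y$. For every small $\varepsilon$, there are $d$, $\nu_0$ and a finite family of tasks in $\mathcal T_2$ with the following property. With probability tending to one as $n\to\infty$, every subspace whose mean squared rms distance to the updates is at most $\varepsilon^2$ has dimension at least

$$\exp\big(c\log^{3/2}(1/\varepsilon)\big)\quad\text{if }\phi=\tanh,\qquad\qquad\exp(c/\varepsilon)\quad\text{if }\phi=\mathrm{ReLU}.$$

The subspace may depend on the seed and on the whole family.

Thus Theorem 3.5 has the right dependence on $\varepsilon$, up to the power of the logarithm. Its smoothness hypothesis cannot be dropped.

## 5 Discussion

In the regime studied here, universal subspaces are a consequence of smooth training and need no similarity between labeling rules. A decaying spectrum in a model collection is therefore not, by itself, evidence that the models share knowledge: runs on random labels already span a subspace that approximates them all.

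The results also separate what the subspace depends on. Labels are irrelevant. Knowledge of the input distribution removes the dependence on $d$. At large width, the seed affects the subspace only through a relabeling of neurons. The activation can change the required dimension from quasi-polynomial in $1/\varepsilon$ to at least exponential.

## Appendix A: Theoretical Analysis

For fixed $n$ and $d$, induction over the rules shows that each variable is smooth in the seed and in the weights of any finite mixture of tasks. Each derivative is bounded by a polynomial in the seed, uniformly in the arguments. This justifies the exchanges of derivatives and integrals below.

We also use *permutation symmetry*. Apply one permutation to the rows of every input matrix, and to the rows and columns of every hidden matrix. This preserves the law of the seed and permutes the neuron indices of every variable.

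### A.1 Light tails

*Proof of Lemma 3.2.* For a random matrix $X$ with $n$ rows, put

$$[X]_p=\big(\mathbb E\,\tfrac1n\operatorname{tr}(XX^\top)^{p/2}\big)^{1/p}.$$

Hölder's inequality for Schatten norms gives $[YX]_p\le[Y]_{2p}[X]_{2p}$ for square $Y$. Also $[\operatorname{diag}F]_p=\|F\|_p$, and $[Y]_p$ is at most the $L^p$ norm of $\|Y\|_{\rm op}$. For a hidden matrix, the $L^p$ norm of $\|G/\sqrt n\|_{\rm op}$ is at most $C\sqrt p$. In particular, for any random vector $F$,

$$\|GF/\sqrt n\|_2\le C\|F\|_4.\tag{3}$$

We use the Gaussian Poincaré inequality in $L^p$ (Pisier, 1986): a smooth function $X$ of a standard Gaussian vector satisfies $\|X-\mathbb EX\|_{L^p}\le C\sqrt p\,\||\nabla X|\|_{L^p}$ for $p\ge2$.

Call a quantity *tame* if it is at most $p^C$ for all $p\ge2$. Let $\nabla$ denote differentiation in the whole seed. We prove three claims together, by induction over the program.

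- **(a)** $\|F\|_p$ is tame for every variable.
- **(b)** $[\nabla F]_p$ is tame for every vector variable.
- **(c)** For a matrix variable, $\nabla M_{ij}$ is a sum of at most $C$ terms. Each is an average, over some arguments drawn from $\nu$, of $\alpha_{ij}\nabla U_i+\beta_{ij}\nabla U_j$. Here $U$ is an earlier vector variable, and $\|\alpha\|_p$ and $\|\beta\|_p$ are tame. For shape $n\times d$, the $\beta$ term is absent.

*(P1).* The entries of $F=G\xi/\sqrt d$ are Gaussian with variance at most one, and $\nabla F\,\nabla F^\top\preceq I$. Deterministic inputs are bounded and have zero gradient.

*(P3).* Polynomial growth gives tame moments for $\psi(F^1,\dots,F^s)$ and its first partial derivatives. For vectors, the Jacobian is $\sum_t\operatorname{diag}(\partial_t\psi)\nabla F^t$, so Hölder's inequality gives (b). For matrices, multiply the coefficients in (c) entrywise by $\partial_t\psi$.

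*(P4).* Claim (a) follows from Jensen's inequality. Copying gives $\alpha=1$, and transposition exchanges the roles of $\alpha$ and $\beta$. For row means, each term in (c) contributes

$$(\operatorname{diag}\bar\alpha+\beta/n)\nabla U$$

to the Jacobian, where $\bar\alpha$ is the vector of row means of $\alpha$. Since $\|\beta/n\|_{\rm op}\le\|\beta\|_{\rm rms}$, claim (b) follows.

*(P5).* Minkowski's inequality gives (a) and (b). The form in (c) is preserved.

*(P2).* Let $H=GF/\sqrt n$; the transposed case is identical. Then $\nabla H=E+G\nabla F/\sqrt n$, where $E$ is the map $\dot G\mapsto\dot GF/\sqrt n$. Since $EE^\top=\|F\|_{\rm rms}^2I$, claim (b) follows.

By symmetry, $\mathbb EH_i$ does not depend on $i$. So $|\mathbb EH_i|\le\|H\|_2\le C$ by (3). Convexity gives $\sum_i|\nabla H_i|^p\le\operatorname{tr}(\nabla H\,\nabla H^\top)^{p/2}$. Applying the Poincaré inequality to each $H_i$ and averaging yields

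$$\|H\|_p\le C+C\sqrt p\,[\nabla H]_p,$$

which is tame. ∎

**Lemma A.1 (Stability).** Apply one of (P2)–(P5), with the same hidden matrix or task, to two lists of operands obeying the bounds of Lemma 3.2. If the operands differ by at most $\tau\le1$ in $\|\cdot\|_2$, the results differ by at most $C\tau^{1/3}$.

*Proof.* Rules (P4) and (P5) are contractions. For (P2) and (P3), the difference of the results is at most $C$ times the $\|\cdot\|_4$ difference of the operands. This follows from (3) in the first case, and from the mean value theorem and Hölder's inequality in the second. Finally, $\|X\|_4\le\|X\|_2^{1/3}\|X\|_8^{2/3}$. ∎

### A.2 Smoothness in the task

*Proof of Lemma 3.3.* Lemma 3.2 holds at every $s$ and settles $q=0$. For $q\ge1$ we again induct over the program.

Under (P1), derivatives are zero or Gaussian with variance at most one. Rule (P4) is a contraction in every $\|\cdot\|_p$. For (P5), with $\nu_s=(1-s)\nu+s\nu'$,

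$$\partial_s^q\int F\,d\nu_s=\int\partial_s^qF\,d\nu_s+q\int\partial_s^{q-1}F\,d(\nu'-\nu).$$

For (P3), Faà di Bruno's formula has at most $(Cq)^q$ terms. Each is a derivative of $\psi$ of order at most $q$, times at most $q$ derivatives of operands whose orders sum to $q$. Hölder's inequality with exponent $P=p(q+1)$ bounds each term by

$$(q+2)^{C(q+1)}\,P^C\,(P+q)^{2Cq}.$$

Since $P+q\le(p+q)^2$, the required bound follows.

It remains to treat $H=GF/\sqrt n$. This map has no width-independent operator bound on $\ell_p$ for $p>2$, so we interpolate between smoothness in $L^2$ and the tails from Lemma 3.2. By (3) and induction,

$$\|\partial_s^bH\|_2\le(b+2)^{C(b+1)}\qquad\text{for all }b\ge0.$$

Substitute $s=(1+\cos\vartheta)/2$. By Faà di Bruno's formula, the derivatives in $\vartheta$ obey a bound of the same form.

Expand $H=\sum_{j\ge0}H^{(j)}T_j(2s-1)$ in Chebyshev polynomials. The coefficients $H^{(j)}$ are the cosine coefficients in $\vartheta$. For $j\ge1$, integrating by parts $b$ times gives the first bound below, and Lemma 3.2 gives the second:

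$$\|H^{(j)}\|_2\le j^{-b}(b+2)^{C(b+1)},\qquad\|H^{(j)}\|_{2p}\le p^C .$$

By Cauchy–Schwarz, $\|X\|_p\le\|X\|_2^{1/p}\|X\|_{2p}^{1-1/p}$. Take $b=p(2q+2)$, so that $(b+1)/p\le2q+3$. Then

$$\|H^{(j)}\|_p\le j^{-2q-2}(p+q)^{C(q+1)}.$$

Markov's polynomial inequality gives $|\partial_s^qT_j(2s-1)|\le(2j^2)^q$ on $[0,1]$. Differentiating the series termwise and summing over $j$ completes the induction. ∎

### A.3 Extrapolation from tiny datasets

*Proof of Lemma 3.4.*

**(i) Mixed derivatives.** Let $\rho$ be a task, and let $\mu_1,\dots,\mu_q$ be differences of tasks. Write $D^q\Delta(\rho)[\mu_1,\dots,\mu_q]$ for the mixed derivative in these directions.

Each differentiation replaces one occurrence of the task in (P5) by some $\mu_i$. So, for a fixed seed, this symmetric multilinear form is the integral of a bounded kernel against $\mu_1\otimes\dots\otimes\mu_q$. In particular,

$$\mathbb E_{z\sim\nu}\,D^q\Delta(\rho)[\delta_z-\nu,\mu_2,\dots,\mu_q]=0\tag{4}$$

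whenever $\rho,\mu_2,\dots,\mu_q$ do not depend on $z$.

Lemma 3.3 bounds the form when all directions equal $\nu'-\rho$. Any sum of $j$ directions $\nu_i-\rho$ is $j$ times a direction of this type. Polarization therefore extends the bound to distinct directions $\nu_i-\rho$, at a cost $2^qq^q/q!\le(2e)^q$. Writing $\nu_i-\nu_i'=(\nu_i-\rho)-(\nu_i'-\rho)$ costs another $2^q$. Hence

$$\|D^q\Delta(\rho)[\mu_1,\dots,\mu_q]\|\le B_q:=(q+2)^{C(q+1)}.\tag{5}$$

**(ii) Taylor expansion.** Let $S=(z_1,\dots,z_N)\sim\nu^N$. Put $\mu_i=\delta_{z_i}-\nu$ and $\bar\mu=\frac1N\sum_i\mu_i$. For $Q\ge1$,

$$\Delta(S)=\sum_{q<Q}\frac{D^q\Delta(\nu)[\bar\mu^{\,q}]}{q!}+\int_0^1\frac{(1-s)^{Q-1}}{(Q-1)!}\,D^Q\Delta(\nu+s\bar\mu)[\bar\mu^{\,Q}]\,ds .$$

Expand each power of $\bar\mu$ into index tuples, and group the tuples by their pattern of equal indices.

In a term of order $1\le q<Q$, patterns containing a singleton have mean zero by (4). Every other pattern has $b\le q/2$ blocks and total weight $N^{-q}N(N-1)\cdots(N-b+1)$. This weight is a polynomial in $1/N$ of degree less than $q$, with no constant term. So the first sum has mean $P(1/N)$, where $P$ is an $\mathcal H$-valued polynomial of degree less than $Q$, independent of $N$, with $P(0)=\Delta(\nu)$.

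**(iii) Remainder.** Fix a tuple of length $Q$, and let $I$ be its set of singleton indices, with $u=|I|$. For $I'\subseteq I$, put

$$\rho_{I'}=\nu+\frac sN\sum_{i\notin I'}\mu_i .$$

If $I'\ne\emptyset$, the tuple's term evaluated at $\rho_{I'}$ has mean zero by (4). We may therefore replace its value at $\rho_\emptyset$ by the alternating sum over all $I'\subseteq I$, without changing the mean.

This sum is a mixed difference of order $u$ with steps at most $1/N$, and all intermediate points are probability measures. By (5), its norm is at most $N^{-u}B_{2Q}$.

There are at most $Q^Q$ patterns. One with $u$ singletons contains at most $N^{(Q+u)/2}$ tuples, each of weight $N^{-Q}$. Therefore

$$\|\mathbb E_S\Delta(S)-P(1/N)\|\le Q^QB_{2Q}N^{-Q/2}.\tag{6}$$

**(iv) Extrapolation.** Lagrange interpolation gives $\sum_j\gamma_jP(1/(jm))=P(0)$. Also

$$\sum_j|\gamma_j|=\sum_j\frac{j^{Q-1}}{(j-1)!\,(Q-j)!}\le\frac{(2Q)^{Q-1}}{(Q-1)!}\le(2e)^Q.$$

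The error in (1) is thus at most $(2eQ)^QB_{2Q}\,m^{-Q/2}$. For $Q\ge2$, this is at most $e^{-Q}$ when $m=\lceil Q^C\rceil$ with $C$ large.

For the last claim, (6) with $Q=1$ bounds the bias by $CN^{-1/2}$. Replacing one example changes $\Delta(S)$ by at most $B_1/N$ in $\mathcal H$, so the Efron–Stein inequality bounds the variance by $C/N$. ∎

### A.4 The shared subspace

*Proof of Theorem 3.5.* Take $Q=\lceil\log(2/\varepsilon)\rceil$, and take $m$ from Lemma 3.4. Let $\Lambda$ be the law of one dataset in Algorithm 1. By Lemma 3.2, $\|\Delta(S)\|\le B$ for a constant $B\ge1$.

**(i) Change of measure.** Define $\mathcal K:L^2(\Lambda)\to\mathcal H$ by $\mathcal Kw=\mathbb E_\Lambda[w(S)\Delta(S)]$. For $\nu\in\mathcal T_A$ and a dataset $S$ of size $jm$, put

$$w_\nu(S)=Q\gamma_j\prod_{z\in S}\frac{d\nu}{d\nu_0}(z).$$

Then (1) gives $\|\Delta(\nu)-\mathcal Kw_\nu\|\le\varepsilon/2$. Moreover,

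$$\|w_\nu\|_{L^2(\Lambda)}^2\le\Gamma^2:=Q(2e)^{2Q}A^{Qm}.$$

**(ii) Concentration.** Let

$$\mathcal S=\mathcal K\mathcal K^*=\mathbb E_\Lambda[\Delta(S)\otimes\Delta(S)],\qquad\hat{\mathcal S}=\frac1k\sum_i\Delta(S_i)\otimes\Delta(S_i).$$

By independence, $\mathbb E\|\hat{\mathcal S}-\mathcal S\|_{\rm HS}^2\le B^4/k$. Set $\lambda=\varepsilon^2/(4\Gamma^2)$ and $k=\lceil B^4/(\lambda^2\varepsilon)\rceil$, which satisfies the stated bound. By Markov's inequality, with probability at least $1-\varepsilon$ we have $\mathcal S\preceq\hat{\mathcal S}+\lambda I$. This event does not involve $\nu$.

**(iii) Coefficients.** On this event, $\|(\hat{\mathcal S}+\lambda I)^{-1}\mathcal K\|_{\rm op}\le\lambda^{-1/2}$. So $u=(\hat{\mathcal S}+\lambda I)^{-1}\mathcal Kw_\nu$ has norm at most $\Gamma/\sqrt\lambda$. Put $c_i(\nu)=\langle\Delta(S_i),u\rangle/k$. These are inner products in $\mathcal H$, so they do not depend on the seed. Then

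$$\Big\|\mathcal Kw_\nu-\sum_ic_i(\nu)\Delta(S_i)\Big\|=\|\mathcal Kw_\nu-\hat{\mathcal S}u\|=\lambda\|u\|\le\varepsilon/2,$$

and $\sum_i|c_i(\nu)|\le B\Gamma/\sqrt\lambda\le k$. ∎

*Proof of Corollary 3.6.* Fix datasets for which (2) holds. The spectral tail of the second moment is the least mean squared distance to a $k$-dimensional subspace, so (2) bounds its expectation. The covariance is dominated by the second moment.

For the MLP, each matrix block of $\Delta(S_i)$ is a sum of at most $TQm$ rank-one matrices. Take the spans of their row spaces and of their column spaces over all $i$. ∎

## Appendix B: Proofs for Section 4

### B.1 The data-free subspace

*Proof of Theorem 4.1.* Choose $Q$ and $m$ as in A.4, and put $\tau=\varepsilon(2e)^{-Q}/4$. By (1), it suffices to approximate $\Delta(S)$ within $2\tau$ for every dataset of size at most $Qm$.

We first allow inputs in the ball $|x|\le\sqrt d$. At each step, $M^1=\int u(z)x^\top d\nu$ for a vector variable $u$. Eliminating $M^1$ gives a program that sees inputs only through $G^1x/\sqrt d$ and $\langle x,x'\rangle/d$, both of which are admissible on the ball. Since $\|ux^\top\|_{\rm rms}=\|u\|_{\rm rms}|x|/\sqrt d$, the estimates below pass from $u$ to $M^1$.

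**(i) Few datasets up to rotation.** Any dataset of size at most $Qm$ can be rotated into a fixed subspace of dimension at most $Qm$. So for $\tau_0\in(0,1)$ there is a family $\mathcal N$ of at most $Qm\,2^{Qm}(3/\tau_0)^{(Qm)^2}$ datasets with the following property. Each $S$ is within $\tau_0\sqrt d$, point by point and with equal labels, of $\Omega S'$ for some $S'\in\mathcal N$ and some orthogonal $\Omega$.

Index the examples of both datasets by their position. The input variables of the two runs then differ by at most $2\tau_0$. Iterating Lemma A.1 gives

$$\|\Delta(S)-\Delta(\Omega S')\|\le C\tau_0^c.$$

Choose $\tau_0$ to make the right side $\tau/2$. Then $\log|\mathcal N|\le Q^C$.

**(ii) Low Hermite degree.** Fix $S'\in\mathcal N$ and expand $\Delta(S')$ in Hermite polynomials of $G^1$. Let $a_j$ be the squared norm of the degree-$j$ part. Let $\Delta_s$ be the update computed with $G^1\cos s+\tilde G\sin s$. Mehler's formula gives

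$$\mathbb E\langle\Delta_s,\Delta_t\rangle_{\rm rms}=\sum_ja_j\cos^j(s-t)=\sum_ja_j\,\mathbb Ee^{i(s-t)X_j},$$

where $X_j$ is a sum of $j$ independent random signs.

By Lemma 3.3, the $Q$-th forward difference of $\Delta_s$ with small step $h$ has squared norm

$$\sum_ja_j\,\mathbb E|e^{ihX_j}-1|^{2Q}\le h^{2Q}B_Q^2 .$$

Divide by $h^{2Q}$ and let $h\to0$. Fatou's lemma and $\mathbb EX_j^{2Q}\ge j^Q$ give $\sum_ja_jj^Q\le B_Q^2$. Truncation at degree $J=\lceil Q^C\rceil$ therefore has error at most $B_QJ^{-Q/2}\le\tau/2$.

**(iii) Each orbit is nearly low-dimensional.** The update $\Delta(\Omega S')$ is obtained from $\Delta(S')$ by substituting $G^1\Omega$ for $G^1$ and multiplying $M^1$ on the right by $\Omega^\top$. This operation is a linear isometry of $\mathcal H$.

Applied to the truncation from (ii), it gives a polynomial of degree at most $J+1$ in the entries of $\Omega$, with coefficients in $\mathcal H$. Hence every $\Delta(S)$ is within $\tau$ of one subspace $V\subset\mathcal H$, where

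$$\dim V\le|\mathcal N|(d^2+1)^{J+1}.$$

**(iv) Choosing the runs.** Select datasets $S_1,S_2,\dots$ of size at most $Qm$ for as long as some $\Delta(S_i)$ is farther than $2\tau$ from the span of its predecessors. The Gram–Schmidt vectors $e_i$ satisfy

$$2\tau<\langle e_i,\Delta(S_i)\rangle\le B\|P_Ve_i\|+\tau .$$

Since $\sum_i\|P_Ve_i\|^2\le\dim V$, the process stops after $k\le(B/\tau)^2\dim V$ steps. This is the stated bound.

The Gram–Schmidt matrix is triangular, with entries at most $B$ in absolute value and diagonal above $2\tau$. So the coefficients of the orthogonal projection of $\Delta(\nu)$ onto the span are bounded in terms of $k$, $B$ and $\tau$. ∎

### B.2 Independent initializations

*Proof of Corollary 4.2.* Fix datasets for which (2) holds. List as $F^1,\dots,F^\ell$ all vector variables of the $k$ runs, at all arguments from the corresponding dataset. The number $\ell$ is bounded independently of $n$. Describe neuron $i$ by $V_i=(F^1_i,\dots,F^\ell_i)\in\mathbb R^\ell$.

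Let $\chi$ be 1-Lipschitz. The gradient of $\frac1n\sum_i\chi(V_i)$ has norm at most $n^{-1/2}\sum_t\|\nabla F^t\|_{\rm op}$. Claim (b) in A.1, with $p=4$, gives $\mathbb E\|\nabla F^t\|_{\rm op}^2\le C\sqrt n$. By the Poincaré inequality, the variance of this average is at most $C\ell^2n^{-1/2}$.

The 1-Lipschitz functions vanishing at zero have finite uniform nets on each ball of radius $R$. The expected contribution from outside that ball is at most $C\ell/R$. By Kantorovich duality, the expected $W_1$ distance between the empirical laws of $(V_i)$ under two independent seeds therefore tends to zero. The rate depends only on $\ell$ and the program.

An optimal coupling of two uniform $n$-point measures can be taken to be a permutation $\Pi$. Interpolating with Lemma 3.2 gives $\|\Pi F^t-\tilde F^t\|_2\to0$, where tildes refer to the second seed. Matrix variables are built from vector variables and deterministic inputs by (P3)–(P5), and permutations preserve their moment bounds. So Lemma A.1 gives

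$$\mathbb E\sum_{i\le k}\|\Pi\Delta(S_i)-\tilde\Delta(S_i)\|_{\rm rms}^2\to0 .$$

Fix a value of the second seed at which the conditional expectation is at most this mean. Let $U^\star$ be the span of the resulting $\tilde\Delta(S_i)$. The coefficients in (2) are bounded uniformly in $n$ and $\nu$, so the triangle inequality proves the claim for large $n$. ∎

*Proof of Proposition 4.3.* The matrix $\mathbb E[M_cM_c^\top]$ commutes with all permutations and annihilates $\mathbf 1$. It is therefore a multiple of $I-\mathbf 1\mathbf 1^\top/n$. Take its trace against $P$. ∎

### B.3 Lower bounds

*Proof of Theorem 4.4.*

**(i) The tasks.** Take orthogonal vectors $x_0,\dots,x_N\in\{\pm1\}^d$ from a Hadamard matrix. Give $x_0$ mass $1/2$ and every other input mass $1/(2N)$. Let $\nu_0$ have uniform labels.

For $\sigma\in\{0,1\}^N$, task $\sigma$ has $\mathbb E[y\mid x_0]=0$ and $\mathbb E[y\mid x_j]=\sigma_j$. Its density with respect to $\nu_0$ is at most 2, so it lies in $\mathcal T_2$.

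**(ii) Two steps of training.** A neuron has independent standard Gaussian initial preactivations $g_0,\dots,g_N$ and output weight $a$. As $n\to\infty$, the initial predictions tend to zero. In the limit, after one step the neuron has $M^1x_0/d=0$, bias $at$ and output update $v$, where

$$t=\frac1{2N}\sum_{j=1}^N\sigma_j\phi'(g_j)\in[0,\tfrac12],\qquad v=\frac1{2N}\sum_{j=1}^N\sigma_j\phi(g_j)\ge-\tfrac12 .$$

The prediction at $x_0$ becomes $\rho_\sigma=\mathbb E[(a+v)\phi(g_0+at)]$. The term involving $v$ is zero for tanh and nonnegative for ReLU. Gaussian integration by parts in $a$ therefore gives

$$\rho_\sigma\ge\mathbb E[t\,\phi'(g_0+at)]\ge\frac cN\sum_j\sigma_j .$$

After the second step, the neuron's entry of $-M^1x_0/d$ is, in the limit,

$$X_\sigma=\tfrac12\rho_\sigma(a+v)\,\phi'(g_0+at),\qquad\|X_\sigma\|_{L^2}\le C.$$

At finite width, each entry is a polynomially bounded function of that neuron's Gaussians and of finitely many predictions. It is almost surely continuous in the predictions at their limits, because $g_0+at$ has no atom at zero. By the law of large numbers, the rms Gram matrix of the $2^N$ vectors $M^1x_0/d$ converges in probability to the $L^2$ Gram matrix of the $X_\sigma$.

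The map $\Delta\mapsto M^1x_0/d$ is a linear contraction, and the best rank-$k$ error is continuous in the Gram matrix. So it suffices to bound

$$e_k^2=\min_{\operatorname{rank}P\le k}\mathbb E_\sigma\|X_\sigma-PX_\sigma\|_{L^2}^2$$

from below, where $\sigma$ is uniform and $P$ ranges over orthogonal projectors.

**(iii) Nearly orthogonal test functions.** For $R\ge1$ and $\omega>0$, put $\omega'=N/R$, $E=\{R\le a\le2R\}$ and

$$\Psi_\sigma=\mathbf 1_E\exp(i\omega g_0+i\omega'at).$$

For standard Gaussian $g$, the variable $\phi'(g)$ is nonconstant and lies in $[0,1]$. Hence $\theta=\max_{1/2\le u\le1}|\mathbb Ee^{iu\phi'(g)}|<1$. Conditioning on $a$ gives $|\langle\Psi_\sigma,\Psi_{\sigma'}\rangle|\le\theta^{\|\sigma-\sigma'\|_1}$.

Summing over rows of this Gram matrix shows that $\mathbb E_\sigma[\Psi_\sigma\otimes\Psi_\sigma]$ has operator norm at most $((1+\theta)/2)^N=:e^{-c_0N}$. Thus $\mathbb E_\sigma\|P\Psi_\sigma\|^2\le ke^{-c_0N}$. Splitting $X_\sigma$ into $PX_\sigma$ and its complement gives

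$$\beta:=\big|\mathbb E_\sigma\mathbb E[X_\sigma\overline{\Psi_\sigma}]\big|\le e_k+C\sqrt{ke^{-c_0N}}.\tag{7}$$

**(iv) The correlation.** Let $\kappa$ be the standard Gaussian density. Integrating over $g_0$ gives

$$\mathbb E[X_\sigma\overline{\Psi_\sigma}]=\tfrac12\rho_\sigma\,\mathbb E[\mathbf 1_E(a+v)I(at)],\qquad I(s)=e^{i(\omega-\omega')s}\!\int\kappa(u-s)\phi'(u)e^{-i\omega u}du .$$

On $E$ we have $a+v\ge1/2$ and $0\le at\le R$. Also $\rho_\sigma\ge0$ and $\mathbb E_\sigma\rho_\sigma\ge c$.

For ReLU, take $R=1$ and $\omega=\omega'=N$. Two integrations by parts give $iI(s)=\kappa(s)/N+O(N^{-2})$, uniformly in $s$. So $\beta\ge c/N$ for large $N$.

For tanh, take $R=N^{1/3}$, so that $\omega'=R^2$, and take $\omega=\omega'+\pi/2$. Move the contour to $\operatorname{Im}u=-\pi$. The only pole crossed is $u_0=-i\pi/2$, where $\operatorname{sech}^2u=-(u-u_0)^{-2}+O(1)$. The residue theorem gives, uniformly in $s$,

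$$I(s)=2\pi e^{\pi^2/8}(\omega'+is)\,\kappa(s)\,e^{-\pi\omega/2}+O(e^{-\pi\omega}).$$

On $[0,R]$ we have $\kappa(s)\ge ce^{-R^2/2}$. Since $\omega>R^2$, the real part of the first term dominates the error, and $\operatorname{Re}I(s)\ge e^{-CR^2}$ for large $N$. Also $\Pr(E)\ge e^{-CR^2}$. Therefore $\beta\ge\exp(-CN^{2/3})$.

**(v) Conclusion.** In both cases, (7) gives $e_k\ge\beta/2$ for large $N$ and all $k\le e^{c_0N/2}$. Take $N=\lfloor c\log^{3/2}(1/\varepsilon)\rfloor$ for tanh and $N=\lfloor c/\varepsilon\rfloor$ for ReLU, with $c$ small enough that $\beta/2>\varepsilon$. ∎

## Appendix C

### C.1 Related Work

Definition 2.2 adapts the tensor programs of Yang and Hu (2021) and Yang and Littwin (2023). Width-uniform moment bounds for finite programs appear in Golikov and Yang (2022). Quantitative limits appear in Agazzi et al. (2026) and in *Quantitative limits of tensor programs for backward passes and gradient descent* (arXiv:2612.37191). Our argument needs, in addition, polynomial growth in the moment order and derivatives of all orders in the data distribution, uniformly over distributions.

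Expanding the bias of a smooth functional in powers of $1/N$ and cancelling it by extrapolation is the classical jackknife. Chassagneux et al. (2022) give a general version for functionals of measures, with the same weights $\gamma_j$. Lemma 3.4 follows this scheme with constants explicit in the order. The regularized projection in A.4 follows kernel quadrature (Bach, 2017), and the selection in B.1 is the greedy reduced-basis method (Binev et al., 2011).

Cohen and DeVore (2016) and Li and Zhang (2026) show that holomorphic maps transfer polynomial approximation rates from a parameter set to its image. Our task classes have no such dimension-free rate to transfer. Theorem 4.4 is related in spirit to the lower bounds of Yehudai and Shamir (2019) for approximating neurons by fixed features, but concerns weights that training actually produces.

Maennel et al. (2020) showed that random-label training aligns first-layer weights with the principal components of Gaussian inputs. Corollary 4.2 combines our theorems with neuron matching, an idea developed by Ainsworth et al. (2023), analyzed through optimal transport by Ferbach et al. (2024), and applied to training trajectories by Chijiwa (2024).

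### C.2 Limitations and Future Work

The constants grow with the depth and the number of steps, and we have not optimized them or the width $n_\star$. The results therefore prove independence of model width, but do not explain ranks as small as those reported by Kaushik et al., and do not cover training to convergence.

The bound (2) holds for every task in mean square over the seed. It does not address tasks chosen after seeing the seed. Theorem 4.1 uses the rotation equivariance of gradient descent, and we do not claim it for Adam. The optimal power of $\log(1/\varepsilon)$ remains open, as does a dimension-free upper bound for ReLU.
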